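\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\renewcommand{\baselinestretch}{1.1}
\newtheorem{theo}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newenvironment{prof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\def\E{{\rm E}}
\def\var{{\rm Var}}
\def\R{{\rm R}}
\def\P{{\rm Pr}}
\def\dd{\,{\rm d}}
\def\bt{{\boldsymbol\theta}}

\begin{document}
\title{Unbiased estimation of the parameter of a dynamically selected
population by translating the record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amini and Nematollahi found unbiased estimators of the parameter of the
population that sets the $n$th record, for gamma-type and proportional hazard
rate families. We prove their theorem from one observation: increasing a record
does not change the time at which it occurs. The proof consists of a translation
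and an integration, covers both families, and needs no preliminary lemma or
moment condition. The same translation gives their estimators of the risk. We
also prove the minimum variance property.
\end{abstract}

\textbf{Keywords:} Gamma distribution, Lack of memory, Record values, Selected
population, Uniformly minimum variance unbiased estimator.

\section{Introduction}

A record rainfall or traffic volume may come from an unusual population, or it
may be an unusual draw from an ordinary one. To tell the two apart, one wants to
estimate the parameter of the population that produced the record, allowing for
the fact that the data chose this population.

For finitely many populations, estimation after selection is a classical subject.
The selected gamma population was treated by Vellaisamy and Sharma (1988, 1989)
and Vellaisamy (1992), and a standard tool is the U-V method of Robbins (1988).
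Amini and Nematollahi (2015), cited below as AN, posed the following problem for
an infinite sequence.

Let $X_1,X_2,\ldots$ be independent, where the law of $X_i$ depends on an unknown
$\theta_i>0$, and let $\bt=(\theta_1,\theta_2,\ldots)$. The upper record times
and values are
\[
T_1=1,\qquad T_n=\min\{j>T_{n-1}:X_j>X_{T_{n-1}}\},\qquad U_n=X_{T_n}.
\]
The quantity to be estimated is $\theta_{[n]}=\theta_{T_n}$. If the $\theta_i$
decrease quickly, there may be no $n$th record. On that event we put $T_n=\infty$
and give $\theta_{[n]}$, and every statistic formed from the $n$th record, the
value $0$. This agrees with the series used in AN.

The main result of AN (their Theorem 1, with its companion Theorem 2) is an
unbiased estimator of $\theta_{[n]}$ based on the last two records. Their proof,
the only one we know, starts from a U-V lemma for general functions of the
infinite sequence. It expands $\theta_{[n]}$ in a series of indicators, applies
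the integral operator of the lemma to each indicator, and sums the results. Each
of the two families has its own lemma and its own computation.

We use neither lemma. We translate the record by $t$, which produces the factor
$e^{-t/\theta_{[n]}}$, and then integrate over $t$. Two earlier ideas lie behind
this. First, the weight $(1-t/x)^{p-1}I(x>t)$ that appears below is, for integer
$p$, the classical unbiased estimator of the exponential reliability
$e^{-t/\theta}$; see Pugh (1963), and also Tate (1959). Kumar et al.\ (2009)
studied reliability estimation after selection among finitely many exponential
populations. Second, for $p=1$ our identity \eqref{shift} is the lack of memory
property, which AN use in their Lemma 3(i) to find the distribution of their
estimator. Our contribution is to observe that, with this weight, the identity
holds for records of every gamma shape and yields their theorems directly.

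Section 2 contains the proof of the main result and of the minimum variance
property. Section 3 treats the risks, and Section 4 gives some concluding remarks.

\section{Minimum variance unbiased estimation}

An estimator $\delta$ of $\theta_{[n]}$ is unbiased under squared error loss if
$\E_\bt(\delta)=\E_\bt(\theta_{[n]})$. We fix $n\geq1$ and write $\E[Z;A]$ for
the integral of $Z$ over the event $A$.

\medskip\noindent{\bf Model 1:} The density of $X_i$ is
\begin{equation}\label{fam}
c(x)\,\theta_i^{-p}e^{-S(x)/\theta_i},
\end{equation}
where $p>0$ is known and $Y_i=S(X_i)$ has the Gamma$(p,\theta_i)$ density
\[
f_i(x)=\frac{x^{p-1}e^{-x/\theta_i}}{\Gamma(p)\,\theta_i^{p}},\qquad x>0.
\]
We begin with $S(x)=x$, and put $U_0=0$ and $D=U_n-U_{n-1}$.

\begin{theo}\label{main}
Let $X_i\sim{\rm Gamma}(p,\theta_i)$, $i\geq1$, be independent, and let
\begin{equation}\label{V}
V=\frac{U_n}{p}\left(1-\left(\frac{U_{n-1}}{U_n}\right)^{p}\right)
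=\int_0^{D}\left(1-\frac{t}{U_n}\right)^{p-1}\dd t .
\end{equation}
Then, for every $\bt$, we have $\E[V;T_n=j]=\theta_j\P(T_n=j)$ for all $j\geq1$,
and hence $\E(V)=\E(\theta_{[n]})$.
\end{theo}

\begin{prof}
The event $\{T_n=j\}$ says that $X_1,\ldots,X_{j-1}$ contain exactly $n-1$
records and that $X_j>\max\{0,X_1,\ldots,X_{j-1}\}$. For $t>0$, the event
$\{T_n=j,\,D>t\}$ says the same with $X_j-t$ in place of $X_j$. Since
\[
(1-t/x)^{p-1}f_j(x)=e^{-t/\theta_j}f_j(x-t),\qquad x>t,
\]
translating the $j$th variable of integration by $t$ gives
\begin{equation}\label{shift}
\E\left[(1-t/U_n)^{p-1};\ T_n=j,\ D>t\right]=e^{-t/\theta_j}\,\P(T_n=j).
\end{equation}
Integrate over $t>0$. By \eqref{V} and Tonelli's theorem the left side becomes
$\E[V;T_n=j]$, and the right side becomes $\theta_j\P(T_n=j)$. Summing over $j$
gives $\E(V)=\E(\theta_{[n]})$.
\end{prof}

For general $S$, apply Theorem \ref{main} to $Y_1,Y_2,\ldots$. As in AN, the
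population is then selected by the $n$th upper record $U_n^S$ of this sequence,
and we obtain their unbiased estimator
\begin{equation}\label{VS}
V=\frac{U_n^S}{p}\left(1-\left(\frac{U_{n-1}^S}{U_n^S}\right)^{p}\right),
\qquad U_0^S=0.
\end{equation}

\medskip\noindent{\bf Model 2:} The survival function of $X_i$ is
$(1-G(x))^{1/\theta_i}$, where $G$ is a known cdf with density $g$. Put
$H=-\log(1-G)$, and read $H(U_0)$ as $0$.

\begin{corollary}\label{phr}
Under Model 2, $H(U_n)-H(U_{n-1})$ is unbiased for $\theta_{[n]}$.
\end{corollary}

\begin{prof}
The variable $H(X_i)$ is exponential with mean $\theta_i$, so this is Model 1
with $p=1$, $S=H$ and $c=g/(1-G)$. As $H$ is nondecreasing and the $H(X_i)$ are
almost surely distinct, the sequences $X_i$ and $H(X_i)$ have the same record
times. Thus \eqref{VS} equals $H(U_n)-H(U_{n-1})$.
\end{prof}

This completes the proof of Theorems 1 and 2 of AN.

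\begin{remark}{\rm
The family with cdf $G^{1/\theta_i}$ is Model 1 with $p=1$ and $S=-\log G$. This
$S$ reverses order. Hence, for $n\geq2$, the estimator
$\log G(L_{n-1})-\log G(L_n)$ is unbiased for the parameter of the population
that sets the $n$th {\em lower} record $L_n$. Remark 1 of AN is printed with upper
records and needs this correction. Indeed, when all $\theta_i=1$, the positive
variables $\log G(U_n)-\log G(U_{n-1})$, $n\geq2$, have sum at most
$-\log G(X_1)$, whose mean is $1$. So each of them has mean less than $1$.
}\end{remark}

AN deduce minimum variance from the completeness of the infinite sequence, which
they state without proof (their Remark 2). We supply the argument, which is the
usual one of Lehmann and Scheff\'e (1950) applied to finitely many coordinates at
a time. It uses the uniqueness theorem for Laplace transforms: a finite signed
measure on $[0,\infty)^m$ whose transform vanishes on $[0,\infty)^m$ is zero.
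Since a variance requires a finite mean, we work on
$\Theta_n=\{\bt:\E_\bt(\theta_{[n]})<\infty\}$.

\begin{theo}\label{umvu}
Under Model 1, and hence under Model 2, let $V$ be given by \eqref{VS}, and let
$\delta(X_1,X_2,\ldots)$ be unbiased for $\theta_{[n]}$ on $\Theta_n$. Then, for
all $\bt\in\Theta_n$,
\[
\var_\bt(V)\leq\var_\bt(\delta),\qquad
\E_\bt(V-\theta_{[n]})^2\leq\E_\bt(\delta-\theta_{[n]})^2 .
\]
\end{theo}

\begin{prof}
Fix $\bt\in\Theta_n$, and replace $1/\theta_i$ by $1/\theta_i+s_i$ for $i\leq m$,
where $s_i\geq0$. By \eqref{fam}, the likelihood ratio is a constant multiple of
$\exp(-\sum_{i\leq m}s_iY_i)$. It is bounded and no $\theta_i$ has increased, so
the new parameter lies in $\Theta_n$. Both estimators are unbiased there, whence
\[
\E_\bt\left[(\delta-V)\,e^{-s_1Y_1-\cdots-s_mY_m}\right]=0 .
\]
By the uniqueness theorem, $\E_\bt[\delta-V;B]=0$ for every $m$ and every
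$B\in\sigma(Y_1,\ldots,Y_m)$. These events form an algebra generating
$\sigma(Y_1,Y_2,\ldots)$, so $\E_\bt(\delta\mid Y_1,Y_2,\ldots)=V$. As
$\theta_{[n]}$ is a function of $Y_1,Y_2,\ldots$, the conditional Jensen
inequality gives both claims.
\end{prof}

\begin{remark}{\rm
Changing finitely many $\theta_i$ preserves null sets. The proof is therefore
unchanged if $\Theta_n$ is restricted to those $\bt$ for which the $n$th record
exists almost surely.
}\end{remark}

\section{Estimation of the risks}

Let $\R(\delta,\theta_{[n]})=\E(\delta-\theta_{[n]})^2$. In this section $U_n$
and $D$ refer to the records of $Y_1,Y_2,\ldots$, so that one statement covers
both models.

\begin{theo}\label{risk}
If $\delta=\delta(U_n,U_{n-1})$ and $\theta_{[n]}$ have finite second moments,
then
\[
W=\delta^2(U_n,U_{n-1})+\int_0^D\bigl\{t-2\delta(U_n-t,U_{n-1})\bigr\}
\left(1-\frac{t}{U_n}\right)^{p-1}\dd t
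\]
satisfies $\E(W)=\R(\delta,\theta_{[n]})$.
\end{theo}

\begin{prof}
Multiply \eqref{shift} by $t$, integrate over $t>0$ and sum over $j$. This gives
\[
\E\int_0^D t\,(1-t/U_n)^{p-1}\dd t=\E(\theta_{[n]}^2).
\]
The translation that proves \eqref{shift} leaves $U_{n-1}$ fixed, so it also gives
\[
\E\left[\delta(U_n-t,U_{n-1})(1-t/U_n)^{p-1};\,T_n=j,\,D>t\right]
=e^{-t/\theta_j}\E[\delta;T_n=j].
\]
Integrating and summing once more, we get
\[
\E\int_0^D\delta(U_n-t,U_{n-1})(1-t/U_n)^{p-1}\dd t=\E(\theta_{[n]}\delta).
\]
Fubini's theorem applies because the same computation with $|\delta|$ yields
$\E(\theta_{[n]}|\delta|)<\infty$. Now expand $(\delta-\theta_{[n]})^2$.
\end{prof}

\begin{remark}{\rm
The substitution $s=U_n-t$ turns $W$ into the estimator in Theorem 3 of AN, since
\[
\int_0^D t\left(1-\frac{t}{U_n}\right)^{p-1}\dd t
=\frac{U_n^{p+1}-U_{n-1}^{p+1}-(p+1)U_{n-1}^pD}{p(p+1)U_n^{p-1}} .
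\]
For $p=1$, the further substitution $s=H(x)$ gives their Theorem 4. In that case
the choice $\delta=V=D$ gives $W=D^2/2$ and
$\R(V,\theta_{[n]})=\E(\theta_{[n]}^2)$, which is their Corollary 2.
}\end{remark}

\section{Concluding remarks}

One translation thus replaces Lemmas 1 and 2 of AN and the separate proofs of
their Theorems 1--4. Their Lemma 3(i) is the sum over $j$ of \eqref{shift} with
$p=1$. The two approaches meet in the formula for $\E(\theta_{[n]}\delta)$ in
Section 3, which is an identity of U-V type; here it is a by-product, and Theorem
\ref{main} does not depend on it. Theorem \ref{main} also shows that $V$ remains
unbiased conditionally on which population is selected. The asymptotic results of
AN are a separate matter and are not considered here.

\begin{thebibliography}{00}

\bibitem{an15} Amini M. and Nematollahi N. (2015). Estimation of the parameter of
a dynamically selected population for two subclasses of the exponential family.
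arXiv:1505.07915.

\bibitem{kmv09} Kumar S., Mahapatra A.K. and Vellaisamy P. (2009). Reliability
estimation of the selected exponential populations. {\em Statistics \&
Probability Letters}, {\bf 79}, 1372--1377.

\bibitem{ls50} Lehmann E.L. and Scheff\'e H. (1950). Completeness, similar
regions, and unbiased estimation. Part I. {\em Sankhy\=a}, {\bf 10}, 305--340.

\bibitem{p63} Pugh E.L. (1963). The best estimate of reliability in the
exponential case. {\em Operations Research}, {\bf 11}, 57--61.

\bibitem{r88} Robbins H. (1988). The U,V method of estimation. In: Gupta S.S. and
Berger J.O. (Eds.), {\em Statistical Decision Theory and Related Topics IV},
vol.~1. Springer, New York, 265--270.

\bibitem{t59} Tate R.F. (1959). Unbiased estimation: functions of location and
scale parameters. {\em Annals of Mathematical Statistics}, {\bf 30}, 341--366.

\bibitem{v92} Vellaisamy P. (1992). Inadmissibility results for the selected
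scale parameters. {\em Annals of Statistics}, {\bf 20}, 2183--2191.

\bibitem{vs88} Vellaisamy P. and Sharma D. (1988). Estimation of the mean of the
selected gamma population. {\em Communications in Statistics - Theory and
Methods}, {\bf 17}, 2797--2817.

\bibitem{vs89} Vellaisamy P. and Sharma D. (1989). A note on the estimation of
the mean of the selected gamma population. {\em Communications in Statistics -
Theory and Methods}, {\bf 18}, 555--560.

\end{thebibliography}
\end{document}
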